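# Linear Loss with Batch Normalization: Binary Features and a Sharp Threshold for Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-normalized ReLU networks trained with the linear loss $\ell(u)=-u$ have been observed to undergo neural collapse (NC). The accompanying theory for ReLU networks omits batch normalization and gives collapse only in direction. We ask what batch normalization does to the features, and answer this for gradient flow on two-layer networks. On any balanced dataset with affinely independent inputs, every neuron converges, after rescaling, to the indicator of a subset of one class. The features thus become binary codes, and every choice of nonempty subsets is attained from an open set of initializations. We then consider $m$ randomly initialized neurons trained on $n$ examples from a high-dimensional Gaussian mixture with means $\pm x_*\in\mathbb R^d$. Complete NC has a sharp threshold at
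$$\frac{n|x_*|^2}{d}=\frac{8}{(\pi-2)^2}\log(nm).$$
Below a second threshold, with $\log m$ in place of $\log(nm)$, no two training examples share a code, although the usual NC metrics vanish asymptotically. For narrow networks, the same mechanism makes the training error polynomially larger than the test error.

## 1. Introduction

Late in the training of a classifier, the last-layer features of each class often shrink to a single point. Papyan et al. [13] named this *neural collapse*. Song and Kim [14] observed that it emerges much faster when the logistic loss is replaced by the linear loss, known up to a constant as the unhinged loss [15]. For free features, the dynamics of this loss were analyzed by Zhou et al. [17] and in [14]. For two-layer ReLU networks on orthogonally separable data, Song and Kim show that each class collapses onto a line, as Min et al. [11] had shown for the logistic loss.

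The experiments in [14] use batch normalization (BN) [8], while the theorems do not. Earlier work suggests that BN should supply the missing collapse. Cao et al. [3] prove that gradient descent equalizes the margins of a batch-normalized linear model. Ergen et al. [6] find global minimizers of regularized BN-ReLU networks whose neurons are class indicators. Pan and Cao [12] derive approximate NC from near-optimal loss under BN and weight decay. These results concern either linear models or near-optimal parameters. Without BN, Hong and Ling [7] study when shallow networks can represent collapsed features, and Jacot et al. [9] prove approximate NC for wide networks with weight decay and a linear head. None of these works decides whether training a BN-ReLU network reaches NC.

In this paper, we decide this for the linear loss. BN makes each neuron constant on the examples where it fires, but the neuron may remain silent forever on part of its class. We determine which examples are lost in this way, and obtain the threshold for complete NC with its exact constant.

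### 1.1. Our Contribution

- In Section 4.1, we prove that the rescaled features converge to binary codes, at any width, from any initialization, and with no assumption on the angles between inputs.
- In Section 4.2, we find three phases for Gaussian mixtures under random initialization, separated by two sharp thresholds. In the top phase, $\Sigma_W\to0$ at rate $e^{-\Omega(t^2)}$. In the bottom phase, even directional collapse fails.
- In Section 4.3, we show that the trained network can fail far more often on its training set than on fresh data.

## 2. Background of Neural Collapse

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le n$, be a dataset whose classes $\mathcal I_\pm$ have $n/2$ examples each. We write $|\cdot|$ for the Euclidean norm. For features $h(x_i)\in\mathbb R^m$ with class means $\mu_\pm$, set
$$\Sigma_W=\frac1n\sum_i(h(x_i)-\mu_{y_i})(h(x_i)-\mu_{y_i})^\top,\qquad \Sigma_B=\frac14(\mu_+-\mu_-)(\mu_+-\mu_-)^\top .$$
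For a classifier $v$, *complete NC* consists of the following properties as $t\to\infty$.

- **(NC1)** $\Sigma_W\to0$.
- **(NC2)** $\cos(\mu_+,\mu_-)\to0$. This is the form used for two classes in [11, 14].
- **(NC3)** $\cos(v,\mu_+-\mu_-)\to1$.

In experiments, NC1 is usually measured by the weaker quantity $\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)$.

## 3. The Linear Loss with Batch Normalization

Let $\sigma$ be the ReLU and $\bar x$ the mean training input. We consider $f(x)=v^\top h(x)$, where
$$h_j(x)=\sigma\Big(\gamma_j\frac{w_j^\top(x-\bar x)}{N_j}+\beta_j\Big),\qquad N_j^2=\frac1n\sum_i\big(w_j^\top(x_i-\bar x)\big)^2 .$$
The output weights are normalized to $v_j\in\{\pm1\}$, as in [14, Appendix D.4]. We call $\mathcal I_{v_j}$ the *own class* of neuron $j$. Starting with $N_j>0$, we train all of $w_j,\gamma_j,\beta_j$ by gradient flow (GF) on
$$\mathcal L=-\frac1n\sum_i y_if(x_i).$$
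Because the loss is linear, the neurons evolve independently.

**Solutions.** A *solution* is an absolutely continuous curve that satisfies the backpropagation equations for almost every $t$. Here $\sigma'(0)$ may be any number in $[0,1]$, depending on the time, neuron and example. This includes all Clarke subgradient trajectories.

A solution is *regular* if $\sigma'(0)\in\{0,1\}$ on own-class examples. The limiting subdifferential of $-\sigma$ at zero is $\{0,-1\}$, so every limiting-subgradient trajectory is regular. Such trajectories exist locally for locally Lipschitz semialgebraic functions [5], and the bounds in Appendix A.1 make them global.

## 4. Theoretical Analysis of NC under Batch Normalization

### 4.1. Binary Features on General Data

**Assumption 1 (Affine Independence)** *The inputs $x_1,\dots,x_n$ are affinely independent.*

This holds for generic inputs when $d\ge n-1$.

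**Theorem 2 (Convergence to Binary Codes)** *Under Assumption 1, the following hold.*

- *(Binarization) For every solution there are sets $S_j\subseteq\mathcal I_{v_j}$, possibly empty, such that*
$$h_j(x_i)/t\to\mathbf 1[i\in S_j]\qquad\text{for all } i,j.$$
- *(Every code occurs) Let $S_j\subseteq\mathcal I_{v_j}$ be any nonempty sets, and let $\gamma_j(0)=1$, $\beta_j(0)=0$. There is a nonempty open set of initial weights from which every solution has these limit sets.*

We call $\lim_t h(x_i)/t\in\{0,1\}^m$ the *code* of example $i$. The code is *defective* if $i\notin S_j$ for some $j$ with $v_j=y_i$. The collapsed code is only one of $(2^{n/2}-1)^m$ outcomes that attract open sets. Hence no separation condition on affinely independent data can guarantee NC from almost every initialization, and we must ask which outcome is typical.

### 4.2. A Sharp Threshold on Gaussian Mixtures

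Let $\kappa=\pi/2-1$, so that $2/\kappa^2=8/(\pi-2)^2\approx6.14$. We let $n\to\infty$, and "with high probability" means with probability tending to one. Limits in $t$ are taken first.

**Assumption 3 (High-Dimensional Mixture)** *The inputs are $x_i=y_ix_*+\eta_i$ with independent $\eta_i\sim\mathcal N(0,I_d)$, and $d/(n^2\log n)\to\infty$. The signal-to-noise ratio $\theta=n|x_*|^2/d$ satisfies*
$$\frac{\kappa^2\theta}{2\log n}\to r\in(0,\infty).$$

**Assumption 4 (Random Initialization)** *Half of the $v_j$ equal $+1$, and $\log m/\log n\to\nu\in[0,\infty)$. Initially $\gamma_j=1$ and $\beta_j=0$, and the $w_j\sim\mathcal N(0,I_d/d)$ are independent of each other and of the data.*

**Theorem 5 (Three Phases of Collapse)** *Under Assumptions 3 and 4, with high probability, every regular solution satisfies the following.*

- *(Complete collapse) If $r>1+\nu$, no code is defective and complete NC holds. Moreover, $\Sigma_W(t)=O(e^{-kt^2})$ for some $k>0$.*
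- *(Partial collapse) If $\nu\le r<1+\nu$, the number of defective codes is $n^{1+\nu-r+o(1)}$, and $\operatorname{tr}\Sigma_W(t)\to\infty$.*
- *(No collapse) If $r<\nu$, the $n$ codes are pairwise distinct.*
- *(Metrics) In all three cases, the limits as $t\to\infty$ of $\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)$, $\cos(\mu_+,\mu_-)$ and $1-\cos(v,\mu_+-\mu_-)$ are $o(1)$.*

We make three remarks. First, the threshold is dynamical, since collapsed features are representable for every $r$. Second, width makes complete collapse harder, because each neuron is another chance to lose an example.

Third, these data are orthogonally separable with high probability, because $|x_*|^2\gg\sqrt{d\log n}$ dominates the noise in each $y_iy_kx_i^\top x_k$ with $i\ne k$. They therefore satisfy the data assumption of the directional collapse theorems in [11, 14]. Distinct nonzero binary vectors are never parallel, so for $r<\nu$ the batch-normalized network does not have even that weaker property.

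**Where the constant comes from.** We outline the computation here and prove it in Appendix B. Scale invariance conserves the norm of the weights, so the class signal in a neuron can grow only as the initial noise decays. On a suitable time scale $\tau$, the noise has size $e^{-\tau}$ and the signal has size $\sqrt{\theta(1-e^{-2\tau})}$.

A silent own-class example is lifted by this signal and pushed down by the centering in BN. Let $\zeta\sqrt\theta$ be its initial preactivation and put $\chi=\sqrt{e^{2\tau}-1}$. While the example stays silent, its preactivation is, to leading order, a positive multiple of
$$\zeta+2\arctan\chi-\chi .$$
This peaks at $\chi=1$, with value $\zeta+\kappa$. The example is thus lost if it starts below $-\kappa\sqrt\theta$, which has probability about $e^{-\kappa^2\theta/2}$. There are $nm/2$ pairs of a neuron and an own-class example.

### 4.3. Training Error versus Test Error

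Let $f_\infty=\lim_tf/t$, and count $(x,y)$ as an error if $yf_\infty(x)\le0$. Fresh examples are normalized with the training statistics.

**Corollary 6 (Reversed Generalization Gap)** *Under Assumptions 3 and 4, let $m$ be fixed and $r<2/m$. With high probability, every regular solution satisfies*
$$\text{training error}=n^{-rm/2+o(1)},\qquad \text{test error}\le(\text{training error})^{\,8/(\pi-2)^2-o(1)} .$$

The training errors are examples on which every neuron is silent. Breaking these ties at random leaves the exponents unchanged. The effect differs from the one reported by Doan et al. [4], in which BN increases the memorization of outliers. Here, examples are left unfitted because of their initial preactivations.

## 5. Discussion: Trained Output Weights and Scope

The thresholds for NC1 do not depend on freezing $v$. If $v_j$ is trained from $\pm1$, homogeneity preserves $v_j^2=\gamma_j^2+\beta_j^2$. The other parameters of neuron $j$ then follow our flow in the time variable $\int|v_j|\,dt$. Our proof gives $\gamma_j\ge1/2$ throughout, so this variable diverges and the same conclusions about the sets $S_j$ hold.

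Our results concern full-batch GF on two-layer networks, with no stabilizing constant in BN. They do not cover the three-layer MNIST experiment of [14], where $d<n$. The critical case $r=1+\nu$ and the regime $d\asymp n$ remain open.

## 6. Conclusion

Under the linear loss, batch normalization turns ReLU features into binary codes. On high-dimensional Gaussian mixtures, the codes collapse completely above the signal-to-noise ratio $8\log(nm)/(\pi-2)^2$, and they identify every training example below $8\log m/(\pi-2)^2$. The standard NC metrics tend to zero in both regimes.

## Appendix A. Proof of Results in Section 4.1

### A.1. Gradient Flow Analysis

Fix a neuron and drop its index. Replacing $y$ by $vy$, we assume $v=+1$. On $\mathbb R^n$ we use the averaged inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and its norm $\|\cdot\|$. Let $X$ have rows $x_i^\top$, and define
$$P=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad K=\tfrac1dPXX^\top P,\qquad\Lambda=\tfrac dn .$$
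By Assumption 1, $K$ is positive definite on $\mathbf 1^\perp$. Let $\lambda$ be its least eigenvalue there. Set
$$a=PXw,\quad N=\|a\|,\quad z=a/N,\quad u=\gamma z+\beta\mathbf 1,\quad g_i=y_i\sigma'(u_i).$$
Let $Q$ be the orthogonal projection onto $\{\mathbf 1,z\}^\perp$, and put $c=\langle g,z\rangle$ and $q=Qg$. The flow is
$$\dot\gamma=c,\qquad\dot\beta=\langle g,\mathbf 1\rangle,\qquad\dot w=\frac{\gamma}{nN}X^\top q,\qquad\dot a=\frac{\Lambda\gamma}{N}Kq. \tag{1}$$
In particular, $|\dot\gamma|,|\dot\beta|\le1$. Since $q\perp a$,
$$\langle a,K^{-1}a\rangle\ \text{ is constant.} \tag{2}$$
This is the usual conservation law for scale-invariant weights [1]. The component of $w$ in the row space of $PX$ has squared norm $\frac nd\langle a,K^{-1}a\rangle$, and the other component does not move. Thus $N$ stays between two positive constants.

While $\gamma>0$, we also use the time $\tau$ given by $d\tau/dt=\Lambda\gamma/(2N^2)$. With primes denoting $\tau$-derivatives,
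$$a'=2NKq,\qquad z'=2QKq. \tag{3}$$

For nonempty $S\subseteq\mathcal I_+$, write $p=|S|/n$, $c_*=\sqrt{p(1-p)}$ and $z_S=(\mathbf 1_S-p\mathbf 1)/c_*$. We say that $u$ *has pattern $S$* if it is positive on $S$ and negative elsewhere.

**Lemma 7 (Fixed Pattern)** *Suppose $u$ has pattern $S$ on $[t_0,t_1)$, with $\gamma(t_0)>0$ and $c(t_0)>0$. On this interval $\gamma$ and $c$ are nondecreasing, and*
$$\|q(t)\|\le\|q(t_0)\|e^{-2c(t_0)\lambda(\tau(t)-\tau(t_0))},\qquad\|z-z_S\|\le\frac{\sqrt2\|q\|}{c_*},\qquad0\le c_*-c\le\|q\|, \tag{4}$$
$$u(t)=\gamma(t_0)z_S+\beta(t_0)\mathbf 1+(t-t_0)\mathbf 1_S+\gamma(t)(z-z_S)-z_S\int_{t_0}^t(c_*-c). \tag{5}$$
*If $t_1=\infty$, then $\sigma(u)=(t+\mathrm{const})\mathbf 1_S+O(e^{-kt^2})$ for some $k>0$.*

**Proof** Here $g=\mathbf 1_S=c_*z_S+p\mathbf 1$. Hence
$$q=c_*z_S-cz,\qquad\|q\|^2=c_*^2-c^2,\qquad\|z-z_S\|^2=2(1-c/c_*).$$
By (3), $c'=2\langle q,Kq\rangle\ge2\lambda\|q\|^2$. Together with $\dot\gamma=c$, this gives the monotonicity and (4). Integrating $\frac d{dt}(\gamma z_S+\beta\mathbf 1)=\mathbf 1_S-(c_*-c)z_S$ gives (5).

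If $t_1=\infty$, then $\gamma=\Theta(t)$ and $\tau=\Theta(t^2)$. The last assertion follows from (4) and (5), since $z_S$ is constant on $S$. ∎

### A.2. Convergence to an Indicator

Let $G(u)=\langle y,\sigma(u)\rangle$, and let $\mathcal B$ be the finite set of vectors $\mathbf 1_S/\|\mathbf 1_S\|$ with $\emptyset\ne S\subseteq\mathcal I_+$. Define
$$D(u)=\langle\mathbf 1,u\rangle-G(u)=\langle\mathbf 1-y,\sigma(u)\rangle-\langle\mathbf 1,\sigma(-u)\rangle. \tag{6}$$

**Lemma 8 (Stationary Directions)** *Let $\|\hat u\|=1$, $G(\hat u)>0$, and $g_i\in y_i\,\partial\sigma(\hat u_i)$ for all $i$.*

1. *If $g=G(\hat u)\hat u$, then $D(\hat u)=0$.*
2. *If $g\in\operatorname{span}(\mathbf 1,\hat u)$ and $D(\hat u)=0$, then $\hat u\in\mathcal B$.*

**Proof** In the first case, $g_i$ and $\hat u_i$ have the same sign. This excludes $\hat u_i<0$, and it excludes $\hat u_i>0$ for $i\in\mathcal I_-$. Both terms on the right of (6) therefore vanish.

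In the second case, $g_i=A(\hat u_i)$ for an affine function $A$. Since $G(\hat u)>0$, $A$ equals $1$ at some positive argument. The two terms on the right of (6) are equal. If they were positive, $A$ would also equal $-1$ at a positive argument and $0$ at a negative one. This is impossible, because the only zero of $A$ lies between the arguments where it equals $\pm1$.

So $\hat u\ge0$, with support $S\subseteq\mathcal I_+$. The negative examples give $A(0)\le0$, so $A$ is injective. As $A(\hat u_i)=1$ on $S$, the vector $\hat u$ is constant on $S$. ∎

**Proof of Theorem 2.** Put $\rho=\|u\|$ and $\Gamma=\Lambda\gamma^2/N^2$. By (1), $\dot u=g-q+\Gamma QKq$. The chain rule holds for $G$, because $\dot u_i=0$ almost everywhere on $\{u_i=0\}$. Therefore
$$\tfrac12\tfrac d{dt}\rho^2=G,\qquad\dot G=\|g-q\|^2+\Gamma\langle q,Kq\rangle .$$
If $G\le0$ forever, then $u$ is bounded and we take $S=\emptyset$.

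Otherwise $G>0$ from some time on. As in [10], we follow the normalized objective. Let $\hat u=u/\rho$, $\Phi=G(\hat u)$ and $\psi=g-q-\Phi\hat u$. The vectors $\psi,q,\hat u$ are orthogonal, so $\|\psi\|,\|q\|\le1$, and
$$\dot\rho=\Phi,\qquad\rho\,\dot{\hat u}=\psi+\Gamma QKq,\qquad\rho\,\dot\Phi=\|\psi\|^2+\Gamma\langle q,Kq\rangle. \tag{7}$$
Thus $\Phi$ increases from some $\Phi_0>0$ to a limit $\Phi_\infty\le1$, and $\rho/t\to\Phi_\infty$.

The classes are balanced, so $G(\beta\mathbf 1)=0$. Since $G$ is 1-Lipschitz, $|\gamma|\ge G(u)\to\infty$. At late times we therefore have $\Gamma\lambda\ge1$, and so
$$\rho\,\dot\Phi\ge\|g-\Phi\hat u\|^2. \tag{8}$$

The pairs $(\hat u,g)$ in Lemma 8 with $G(\hat u)\ge\Phi_0$ form a compact set. On it $\hat u\ne\pm\mathbf 1$, so $q$ is a continuous function of the pair. Since $\int dt/\rho=\infty$, inequality (8) gives $g-\Phi\hat u\to0$ along a sequence of times tending to infinity. By Lemma 8, $\hat u$ has a limit point in $\mathcal B$, and $\liminf|D(\hat u)|=0$.

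We next show that $D(\hat u)\to0$. Fix $\epsilon>0$. By compactness and Lemma 8, there is $\delta>0$ such that $\|g-\Phi\hat u\|\ge\delta$ whenever $|D|\ge\epsilon$. At such late times, (7) and (8) give
$$|\dot D|\le1/\rho+\dot\Phi\le(1+\delta^{-2})\dot\Phi .$$
Each passage of $|D|$ from $\epsilon$ to $2\epsilon$ thus raises $\Phi$ by a fixed amount. There are finitely many such passages, so $D\to0$.

By compactness and Lemma 8 again, there is a new $\delta>0$ such that $\|q\|\ge\delta$ whenever $\operatorname{dist}(\hat u,\mathcal B)\ge\epsilon$ and $|D|\le\delta$. At such late times,
$$\rho\|\dot{\hat u}\|\le1+\Gamma\|K\|_{\rm op}\le C_\epsilon\Gamma\lambda\delta^2\le C_\epsilon\,\rho\,\dot\Phi .$$
So $\hat u$ travels a finite length outside each neighborhood of the finite set $\mathcal B$. It therefore converges to its limit point $\mathbf 1_S/\sqrt p$. Then $\Phi_\infty=\sqrt p$ and $u/t\to\mathbf 1_S$, which is the first assertion.

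For the second, choose $w_S$ with $PXw_S=z_S$ and start near $w_S$. While the pattern is $S$, Lemma 7 gives $1\le\gamma\le1+t$ and $\tau\ge kt$, with $k>0$ uniform near $w_S$. By (4), the last two terms of (5) are $O(\|q(0)\|)$ uniformly in time. For $w(0)$ close enough to $w_S$, every coordinate of their sum is smaller in size than $\frac12\min_i|(z_S)_i|$. Hence the pattern never changes, and Lemma 7 applies with $t_1=\infty$. ∎

## Appendix B. Proof of Results in Sections 4.2 and 4.3

For orthogonal inputs without BN, an initially silent example stays silent [2]. Here the shared signal can revive it, and we must find out when. The proof has three deterministic steps.

- **(Bulk dynamics)** We compute the growth of the signal and the decay of the noise.
- **(Individual examples)** We decide which examples are activated in bounded $\tau$-time.
- **(Asymptotic behavior)** We show that the resulting pattern is permanent.

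These steps prove the following proposition for one neuron with $v=+1$.

**Proposition 9 (Selection of the Active Set)** *Consider a sequence of datasets and regular solutions with $n\to\infty$, $\gamma(0)=1$ and $\beta(0)=0$. Suppose that:*

1. *$K=P+\frac\theta nyy^\top+E$, with $\sqrt n\|E\|_{\rm op}\to0$, $\theta\asymp\log n$ and $\Lambda\ge n$;*
2. *$\|a(0)\|_\infty\le C_0\sqrt\theta$ and $\frac1n\sum_ia_i(0)^4\le C_0$;*
3. *the empirical law of $a_i(0)$ in each class converges weakly to $\mathcal N(0,1)$.*

*Let $\zeta_i=y_ia_i(0)/\sqrt\theta$ and fix $\epsilon>0$. For large $n$, the vector $u$ eventually has a fixed pattern $S\subseteq\mathcal I_+$, to which Lemma 7 applies with $t_1=\infty$. For $i\in\mathcal I_+$,*
$$\zeta_i\ge-\kappa+\epsilon\ \Rightarrow\ i\in S,\qquad\zeta_i\le-\kappa-\epsilon\ \Rightarrow\ i\notin S. \tag{9}$$
*Moreover, $|S|/n\to\frac12$, and both $N(\infty)$ and $\langle y,a(\infty)\rangle$ equal $(1+o(1))\sqrt\theta$.*

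Fix a large $T$. Below, $o(1)$ refers to $n\to\infty$ with $T$ fixed, and is uniform in $i$ and over the stated time interval. Constants $C$ and $O(\cdot)$ do not depend on $T$, while $C_T$ may. Differential relations hold almost everywhere.

### B.1. Bulk Dynamics

Write $a=sy+\xi$ with $\xi\perp\mathbf 1,y$, and let $R=\|\xi\|$, so that $N^2=s^2+R^2$. The hypotheses give $s(0)\to0$ and $R(0)\to1$. By (2) and $\|E\|_{\rm op}\to0$,
$$R^2+\frac{s^2}{1+\theta}=1+o(1)\qquad\text{for all } t\ge0. \tag{10}$$
In particular, $R\le2$ and $N\le2\sqrt\theta$.

For $t\le\frac12$ we have $\gamma\ge\frac12$, so $dt/d\tau=O(\theta/n)$. Thus $\tau=T$ is reached at a time $t_0=o(1)$. On $0\le\tau\le T$ we have $\gamma=1+o(1)$, and $b=\beta/\gamma$ satisfies $|b|+|b'|\le C_T\theta/n$. The sign of $u_i$ is that of $a_i+bN$, where $bN=o(1)$.

Define the activation error $e=\mathbf 1_{\mathcal I_+}-g\in[0,1]^n$. It satisfies $e_i=0$ if $y_iu_i>0$, and $e_i=1$ if $y_iu_i<0$. We have
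$$2q=Qy-2Qe,\qquad Qy=\frac{R^2y-s\xi}{N^2},\qquad\|Qy\|=\frac RN,\qquad2c=\frac sN-2\langle e,z\rangle. \tag{11}$$
Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,y\}^\perp$. Then (3) becomes
$$\xi'=-2c\,\xi-2N\Pi e+2N\Pi Eq, \tag{12}$$
$$s'=\frac{1+\theta}N\Big(R^2-2R^2\langle y,e\rangle+2s\langle\xi,e\rangle\Big)+2N\langle y,Eq\rangle. \tag{13}$$

Let $T_1$ be the first time at which $s=-1$, or $T$ if that is earlier. We first work on $[0,T_1]$. If $e_i>0$, then $s+y_i\xi_i\le o(1)$, and so
$$N\le|s|+R\le|\xi_i|+3. \tag{14}$$
Hence $\|Ne\|\le5$, and $\|Nq\|\le6$ by (11). Since $\|\cdot\|_\infty\le\sqrt n\|\cdot\|$, the terms containing $E$ in (12) and (13) are $o(1)$ in every coordinate. It follows that
$$\xi_i'=-2c\,\xi_i-2Ne_i+O(1). \tag{15}$$
By (14), $|c|\le1$ and Grönwall's inequality,
$$|\xi_i(\tau)-\xi_i(0)|\le C_T\,\tau\,(1+|\xi_i(0)|). \tag{16}$$
Now (14) gives $N^4e_i^2\le C_T(1+|\xi_i(0)|)^4$. Averaging over $i$, we obtain
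$$\|e\|\le C_T/N^2. \tag{17}$$

**Claim 1.** *For large $n$ we have $T_1=T$. With $\tau_0=\theta^{-1/2}$, we have $\min_{[\tau_0,T]}s\to\infty$.*

**Proof of Claim 1.** Fix a large $M$, and consider times $\tau\le\min(\tau_0,T_1)$ at which $s\le M$. By (16), $R=1+o(1)$, and the empirical law of $y_i\xi_i$ in each class tends to that of $Z\sim\mathcal N(0,1)$, with bounded fourth moment. Also, $e_i=\mathbf 1[y_i\xi_i<-s]$ unless $y_i\xi_i$ is within $o(1)$ of $-s$.

In each class, the averages of $e_i$ and of $y_i\xi_ie_i$ are therefore $\mathbb P(Z<-s)+o(1)$ and $\mathbb E[Z\mathbf 1_{Z<-s}]+o(1)$. The two classes cancel in $\langle y,e\rangle$ and in $\langle\xi,e\rangle$, so both are $o(1)$. By (13), $s'\ge\theta/(2M+4)$ at these times. Hence $T_1>\tau_0$ and $s(\tau_0)\ge M$.

After $\tau_0$, as long as $s\ge M/2$, (17) gives $\|Ne\|\le2C_T/M$. By (12),
$$R'\ge-2R-4C_T/M-o(1).$$
So $R\ge e^{-2T}/2$ if $M$ is large in terms of $T$. The bracket in (13) equals $R^2-2N^2\langle Qy,e\rangle$, which is at least $R^2-2R\|Ne\|\ge R^2/2$ for large $M$. Since $(1+\theta)/N\to\infty$, we get $s'>0$. Thus $s\ge M$ up to time $T$, and $M$ was arbitrary. ∎

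On $[\tau_0,T]$, Claim 1, (11) and (17) give
$$s/N=1+o(1),\qquad2c=1+o(1),\qquad\|Ne\|=o(1). \tag{18}$$
Then (12) gives $\|\xi'+\xi\|=o(1)$. Together with (16) and (10), this yields, on $[0,T]$,
$$R=e^{-\tau}+o(1),\qquad\frac s{\sqrt\theta}=\sqrt{1-e^{-2\tau}}+o(1),\qquad\frac N{\sqrt\theta}=\sqrt{1-e^{-2\tau}}+o(1). \tag{19}$$
On $[\frac14,T]$, (13) further gives
$$\frac{s'}{\sqrt\theta}=\frac{e^{-2\tau}}{\sqrt{1-e^{-2\tau}}}+o(1),\qquad N'=O(\sqrt\theta). \tag{20}$$

### B.2. Individual Examples

Let $J(\tau)=\exp\int_0^\tau2c=e^\tau+o(1)$ and $\chi(\tau)=\sqrt{e^{2\tau}-1}$. Note that $\chi'=(1+\chi^2)/\chi$ and $\int_0^\tau\chi=\chi-\arctan\chi$. Define
$$Y_i=J\,y_i(a_i+bN)/\sqrt\theta,$$
which has the sign of $y_iu_i$. By (15), $(J\xi_i)'=J(-2Ne_i+O(1))$. Using (18)–(20), we obtain
$$Y_i(\tau)=\zeta_i+\chi(\tau)-2y_i\int_0^\tau\chi e_i+o(1)\qquad\text{on }[0,T], \tag{21}$$
$$Y_i'=\chi'-2y_i\chi e_i+o(1)\qquad\text{on }[\tfrac14,T]. \tag{22}$$

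**Claim 2.** *At $\tau=T$, the vector $u$ has a pattern $S\subseteq\mathcal I_+$ that satisfies (9) and $p=\frac12+o(1)$. Moreover,*
$$\|z-z_S\|_\infty+\sqrt\theta\,\|q\|+\sqrt\theta\,\|y-z\|\le Ce^{-T}. \tag{23}$$

**Proof of Claim 2.** Let $i\in\mathcal I_+$. Regularity gives $e_i\in\{0,1\}$. By (22), $Y_i'>0$ when $e_i=0$ and $\tau\ge\frac14$. Also $Y_i'<0$ when $e_i=1$ and $\tau\ge\frac12$, because there $\chi'-2\chi=(1-\chi^2)/\chi$ is negative and bounded away from zero.

An absolutely continuous function has derivative zero almost everywhere on its zero set. So the zeros of $Y_i$ in $[\frac12,T]$ form a null set, and $Y_i$ keeps any nonzero sign it takes there. Its sign is therefore constant and nonzero on $[1,T]$. Let $S$ consist of the $i\in\mathcal I_+$ for which this sign is positive.

The function $2\arctan\chi-\chi$ has maximum $\kappa$ at $\chi=1$, that is, at $\tau_*=\frac12\log2>\frac14$.

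- If $\zeta_i\ge-\kappa+\epsilon$, then (21) and $e_i\le1$ give $Y_i(\tau_*)\ge\epsilon-o(1)$. Hence $Y_i$ stays positive and $i\in S$.
- If $\zeta_i\le-\kappa-\epsilon$, then $e_i=1$ up to the first zero of $Y_i$. Until then, (21) gives $Y_i\le-\epsilon+o(1)$. Hence there is no zero and $i\notin S$.

For $i\in\mathcal I_-$, (21) gives $Y_i\ge\chi-C_0-o(1)$, so $Y_i>0$ once $\chi\ge C_0+1$. For large $T$, the pattern at time $T$ is therefore $S$. By (18), $\frac12-p=\|e(T)\|^2=o(1)$.

Each $e_i$ is constant after a time independent of $T$. So (21) gives $Y_i(T)=-\chi(T)+O(1)$ on $\mathcal I_+\setminus S$, and $Y_i(T)=\chi(T)+O(1)$ elsewhere. By (19), $y_i(z_i+b)=Y_i/(\chi+o(1))$. Since $z_S=2\cdot\mathbf 1_S-\mathbf 1+o(1)$, this bounds the first term of (23). The other two follow from (18), (19) and the inequalities
$$\|2Nq\|\le R+2\|Ne\|,\qquad\|y-z\|^2=2(1-s/N)\le2R^2/N^2 .$$
∎

### B.3. Asymptotic Behavior

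**Proof of Proposition 9.** Consider the maximal interval starting at $\tau=T$ on which $u$ has pattern $S$ and $\|z\|_\infty<2$. We have $2c(t_0)=1+o(1)$ and $\lambda\ge1-o(1)$. Lemma 7 and (23) give
$$\sqrt\theta\,\|q\|\le Ce^{-T}e^{-3(\tau-T)/4},\qquad\sqrt\theta\,\|y-z\|\le Ce^{-T}. \tag{24}$$
The second bound uses the triangle inequality through $z(t_0)$ and $z_S$.

Since $q\perp z$, we have $|\langle y,q\rangle|\le\|y-z\|\|q\|$. Consequently,
$$\|(K-P)q\|_\infty\le\theta|\langle y,q\rangle|+\sqrt n\|E\|_{\rm op}\|q\|\le C\sqrt\theta\,\|q\| .$$
Because $\|z\|_\infty<2$, the projection $Q$ increases the sup norm of a vector in $\mathbf 1^\perp$ by a factor of at most 3. By (3),
$$(z-z_S)'=-2c(z-z_S)+2(c_*-c)z_S+2Q(K-P)q .$$
The last two terms have sup norm at most $C\sqrt\theta\|q\|$. Variation of constants and (23) yield
$$\|z-z_S\|_\infty\le Ce^{-T}e^{-(\tau-T)/2}.$$

For large $n$ we have $\tau-T\ge2(t-t_0)$ and $\gamma\le2+t-t_0$. The last two terms of (5) are thus at most $Ce^{-T}$ in sup norm. The vector $\gamma(t_0)z_S+\beta(t_0)\mathbf 1$ equals $1+o(1)$ on $S$ and $-1+o(1)$ elsewhere.

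For large fixed $T$, it follows that $u_i\ge\frac12$ on $S$, $u_i\le-\frac12$ elsewhere, and $\|z\|_\infty\le\frac32$ throughout the interval. The interval is therefore infinite, and the pattern is permanent.

Finally, $z\to z_S$, so $a$ converges by (2). By (24), $R=N\|Qy\|\le N\|y-z\|\le Ce^{-T}$ at all later times. Since $T$ can be arbitrarily large, $R(\infty)=o(1)$. The last assertion follows from (10) and $s>0$. ∎

### B.4. Random Data and Initialization

**Proof of Theorem 5.** Let $\Xi$ have rows $\eta_i^\top$. With high probability, $\|\Xi\Xi^\top/d-I\|_{\rm op}=O(\sqrt{n/d})$ [16, Section 4.6] and $|\Xi x_*|\le2\sqrt n|x_*|$. Expanding $X=yx_*^\top+\Xi$ gives
$$K=P+\tfrac\theta nyy^\top+E,\qquad\|E\|_{\rm op}=O(\sqrt{\theta n/d})=o(n^{-1/2}).$$
This verifies the first hypothesis of Proposition 9, and also Assumption 1.

Given the data, the vectors $a_j(0)$ are independent with law $\mathcal N(0,K)$. We may write $a_j(0)=K^{1/2}\omega_j$, where the $\omega_j$ are independent standard Gaussian vectors, independent of the data. Since $(K^{1/2}-I)^2\preceq(K-I)^2$, each coordinate of $a_j(0)-\omega_j$ has variance $O(\log^2n/n)$. As $m=n^{O(1)}$, with high probability
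$$\max_j\|a_j(0)-\omega_j\|_\infty=o(1).$$

The other hypotheses now hold for all neurons at once, by a union bound. We use Gaussian tails for the maximum, Markov's inequality with a high fixed moment for the fourth-moment average, and the Dvoretzky–Kiefer–Wolfowitz inequality for the empirical laws. Proposition 9 then holds uniformly over neurons and regular solutions, since otherwise we could select a violating sequence.

Thus, for each fixed small $\epsilon$, with high probability, all $j$ and $i\in\mathcal I_{v_j}$ satisfy
$$\omega_{ij}\le-(\kappa+\epsilon)\sqrt\theta\quad\Longrightarrow\quad i\notin S_j\quad\Longrightarrow\quad\omega_{ij}\le-(\kappa-\epsilon)\sqrt\theta. \tag{25}$$
The left and right events have probabilities $p_+$ and $p_-$, where
$$p_\pm=n^{-r(1\pm\epsilon/\kappa)^2+o(1)} .$$

*Complete collapse.* If $r>1+\nu$, then $nmp_-\to0$ for small $\epsilon$. So $S_j=\mathcal I_{v_j}$ for all $j$. Lemma 7 gives $\Sigma_W=O(e^{-kt^2})$ and $(\mu_+-\mu_-)/t\to v$. The two class means eventually have disjoint supports.

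*Partial collapse.* By (25), the number of defective codes lies between two binomial variables. For $r\ge\nu$, their means are
$$n\big(1-(1-p_\pm)^{m/2}\big)\asymp n\min(1,mp_\pm)=n^{1+\nu-r+O(\epsilon)} .$$
Chernoff bounds and $\epsilon\to0$ give the count. Some $S_j$ is then a nonempty proper subset of its class, so $\operatorname{tr}\Sigma_W$ grows like $t^2$.

*No collapse.* Fix $i\ne i'$. If $y_i=y_{i'}$, each of the $m/2$ neurons of that class independently has probability $p_+(1-p_-)$ of satisfying the left event of (25) for $i$ and violating the right event for $i'$. If $y_i\ne y_{i'}$, each neuron of class $y_i$ violates the right event for $i$ with probability $1-p_-$. In either case, one such neuron distinguishes the two codes. The probability that some pair has no such neuron is at most $n^2e^{-mp_+/4}$. This tends to zero when $r<\nu$ and $\epsilon$ is small.

*Metrics.* By (25) and Markov's inequality, only $o(nm)$ pairs satisfy $i\in\mathcal I_{v_j}\setminus S_j$. Computed on the codes, this gives $\operatorname{tr}\Sigma_W=o(m)$, $|\mu_+-\mu_--v|^2=o(m)$ and $\mu_+^\top\mu_-=0$. The metrics are scale invariant, $|v|^2=m$, and
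$$\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)\le\frac{4\operatorname{tr}\Sigma_W}{|\mu_+-\mu_-|^2}.$$
The last assertion follows. ∎

**Proof of Corollary 6.** The margin $y_if_\infty(x_i)$ is the number of $j$ with $i\in S_j$. By (25), the number of zero margins lies between binomial variables with means $np_\pm^{m/2}$. Since $rm/2<1$, Chernoff bounds and $\epsilon\to0$ give the training error.

By (2), each $w_j$ moves by only $O(\sqrt{n/d})$. So the Gram matrix of the limits $w_j(\infty)$ is $I_m+o(1)$. The vectors $\bar x=\frac1n\sum_i\eta_i$ and $\frac1n\sum_iy_i\eta_i$ have norm $O(\sqrt{d/n})$, and their inner products with $w_j(0)$ are $o(1)$, with high probability. Their inner products with $w_j(\infty)$ are therefore $O(1)$. Proposition 9 now gives
$$w_j(\infty)^\top x_*=(v_j+o(1))\sqrt\theta,\qquad N_j(\infty)=(1+o(1))\sqrt\theta .$$
Also, $\gamma_j/t\to c_*$ and $\beta_j/t\to p$, and both limits are $\frac12+o(1)$.

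For a fresh positive example, it follows that $f_\infty=\sum_jv_j\sigma(A_j)$. Here $A$ is Gaussian, with mean $(\mathbf 1+v)/2+o(1)$ and covariance $(I_m+o(1))/(4\theta)$. If $f_\infty\le0$, then
$$\sum_{v_j=1}A_j-\sum_{j\in U}A_j\le0\qquad\text{for some }U\subseteq\{j:v_j=-1\}.$$
Each of these $2^{m/2}$ Gaussian variables has mean $m/2+o(1)$ and variance at most $(m+o(1))/(4\theta)$. The same argument applies to negative examples. Hence the test error is at most
$$e^{-(m/2-o(1))\theta}=n^{-rm/\kappa^2+o(1)},$$
which is the training error raised to the power $2/\kappa^2-o(1)$. ∎
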